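# A shape theorem for the mean excess function of self-decomposable laws and application to generalized hyperbolic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many times the mean excess function of a model for returns can change direction. For a self-decomposable law with Lévy density $k(x)/|x|$, we prove that it does so at most once if $k$ is log-convex on $(0,\infty)$, with no further condition on the negative jumps. The reason is that the density, beyond its mode, is first log-concave and then log-convex. We show that no larger class of self-decomposable laws keeps this property of the density under convolutions and convolution powers, and we determine exactly when the turn occurs. This gives the shape of the mean excess function for generalized hyperbolic returns at every horizon, and for all portfolios of independent such returns.

**Keywords:** Mean excess function, Hazard rate, Self-decomposable laws, Log-convexity, Exponential tilting, Generalized hyperbolic distributions.

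## 1. Introduction

Consider a real random variable $X$ with density $f$, distribution function $F$, survival function $\bar F=1-F$ and upper endpoint $x_F$. For $u<x_F$, its hazard rate and its mean excess function are
$$h(u)=\frac{f(u)}{\bar F(u)},\qquad e(u)=\frac{\Pi(u)}{\bar F(u)},\qquad\text{where }\ \Pi(u)=\int_u^\infty\bar F(t)\,dt .$$
Every statement about $e$ assumes $\mathbb EX^+<\infty$.

Lo, Ba, Deme and Seck [9] use the graph of $e$ to select models for Dow Jones returns. They retain the Student and normal inverse Gaussian members of the generalized hyperbolic (*Gh*) family because the simulated curves, like those of the data, fall and then rise. Returns are added over time and across assets, however, and the *Gh* family is not closed under addition. This leads to our question: **what forces this U shape, and does it survive aggregation?**

The *Gh* laws are self-decomposable [5]. This means that they are infinitely divisible, with some Gaussian variance $\sigma^2\ge0$ and a Lévy density
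$$\frac{k_+(x)}{x}\,\mathbb I_{[x>0]}+\frac{k_-(|x|)}{|x|}\,\mathbb I_{[x<0]},$$
where $k_+$ and $k_-$ are nonincreasing and right-continuous. Nondegenerate self-decomposable laws are absolutely continuous [10] and, by Yamazato's theorem [14], unimodal. We denote by $\mathcal C$ the class of those for which **$k_+$ is log-convex**, the zero function included. Sums and positive multiples of log-convex functions are log-convex, so $\mathcal C$ is closed under convolutions and convolution powers.

Our main result is that every law in $\mathcal C$ has the following property.

> **(S)** There are a mode $m$ and a point $x_*\in[m,\infty]$ such that $f$ is log-concave on $(m,x_*)$ and log-convex on $(x_*,\infty)$.

Moreover $h$ is unimodal and $e$ is U-shaped, so that
$$e(u_2)\le\max\{e(u_1),e(u_3)\},\qquad u_1<u_2<u_3<x_F .$$
Self-decomposability alone allows $e$ to oscillate infinitely often.

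The closest earlier results are the following. For laws on the half-line, Yamazato [15] obtained a log-concave density when $k_+$ is log-concave with $k_+(0+)\ge1$. Hansen [6] obtained a log-convex density when $k_+$ is log-convex with $k_+(0+)\le1$. Sato and Yamazato [11] proved log-concavity on an initial interval. Yu [16] showed that a *Gh* density is log-concave exactly when its index satisfies $\lambda\ge1$. None of these results counts the changes of convexity of $\log f$ when there are some. Simon [12, Remark 1(b)] suggested that there is only one for positive stable laws, which is a case of (S).

When $k_+$ and $k_-$ are both completely monotone, as for stable and *Gh* laws, (S) can also be derived from the factorization of Kwaśnicki [7], whose Pólya frequency factor diminishes variation. That factorization requires a completely monotone Lévy density on each side (see Kwaśnicki and Simon [8]), so it is unavailable in $\mathcal C$. We work instead with the integral equation of the density. From [14] we borrow the separation of positive and negative jumps, the comparison of two critical points, and the argument of Lemma 1. The main new steps are Theorem 1 and Lemma 2.

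Section 2 treats smooth laws on the half-line, and Section 3 proves the main theorem. Section 4 gives the criterion for a turn and the converse. Section 5 contains the applications and Section 6 concludes. Technical verifications are collected in the Appendix.

We use the following conventions. A function is *unimodal* if it is nondecreasing and then nonincreasing, and *U-shaped* if its negative is unimodal. Either branch may be absent. A function $k\in C^\infty[0,\infty)$ is *regular* if
$$k'<0,\qquad\int_1^\infty \frac{k(x)}x\,dx<\infty,\qquad k(x)\ge8e^{-bx}\ \text{ for some }b>0 .$$
The *density of* $k$ is the probability density $g$ with Laplace transform $\exp\int_0^\infty(e^{-sx}-1)k(x)\,dx/x$. It belongs to $C^6(\mathbb R)$ with bounded derivatives, vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. Writing $*$ for convolution on the half-line, we have (see Subsection 7.1)
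$$xg(x)=(g*k)(x),\qquad \lim_{x\downarrow0}\frac{x^jg^{(j)}(x)}{g(x)}=\prod_{i=1}^j(k(0)-i),\quad j=1,2,3. \tag{1.1}$$

## 2. Laws on the half-line

Part (a) of the next theorem gives (S) for smooth one-sided laws. Part (b) is the additional information that will let us add negative jumps.

**Theorem 1.** *Let $k$ be regular with $(\log k)''>0$, let $g$ be its density, and put $\eta=-g'/g$. There is $z_*\in(0,\infty]$ such that*

*(a) $\eta'>0$ on $(0,z_*)$ and $\eta'<0$ on $(z_*,\infty)$;*

*(b) the function $\tau=\eta-\sqrt{\eta'}$ is strictly increasing on $(0,z_*)$.*

**Proof.** By (1.1), $\eta(0+)=-\infty$ and $\eta'>0>\eta''$ near $0$. For $c>0$ and $\theta\in\mathbb R$, to be chosen in each step, put
$$\phi(x)=e^{\theta(x-c)}\frac{g(x)}{g(c)},\qquad K(y)=e^{\theta y}k(y),\qquad P(y)=\phi(c-y).$$
Then $K>0$, $K''>0$ and $x\phi=\phi*K$. Also $P(0)=1$, while $P$ and its first derivatives vanish at $y=c$. Differentiating the equation gives
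$$(-1)^j\int_0^cP^{(j)}K=c\,\phi^{(j)}(c)+j\,\phi^{(j-1)}(c),\qquad 0\le j\le3. \tag{2.1}$$

*Step 1: the first zero of $\eta'$.* Call it $z_*$, with $z_*=\infty$ if there is none. If it is finite, take $c=z_*$ and $\theta=\eta(c)$. Then $P'(0)=P''(0)=0$ and $P'<0$ on $(0,c)$. By (2.1) and two integrations by parts,
$$-c\,\eta''(c)=c\,\phi'''(c)=-\int_0^cP'K''>0 .$$
So $\eta'<0$ immediately to the right of $z_*$.

*Step 2: there is no other zero.* Suppose that $c$ is the first zero of $\eta'$ after $z_*$, and take $\theta=\eta(c)$. Again $P'(0)=P''(0)=0$, so (2.1) with $j=2$ gives
$$\int_0^cP'K'=0. \tag{2.2}$$
Let $m\in(0,z_*)$ solve $\eta(m)=\theta$, and put $d=c-m$. The function $\phi$ is strictly increasing and log-concave on $(0,m]$, and strictly decreasing on $[m,c]$. In particular $\phi(m)>1$.

At a critical point $x$ of $\phi$, the equation gives $(\phi*K')(x)=(1-K(0))\phi(x)$. Using this at $c$ and at $m$, we get
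$$\int_0^cAK'=0,\qquad\text{where }\ A(y)=\phi(c-y)-\frac{\phi(m-y)}{\phi(m)} . \tag{2.3}$$
We have $A>0$ on $(0,c)$, because $\phi(c-y)>1$ for $0<y\le d$ and $\phi(c-y)>\phi(m-y)$ for $d<y<c$. Hence $K'(y_0)=0$ for some $y_0\in(0,c)$.

Put $B(y)=\int_y^cA$ and $H=P-bB$. We claim that $b\ge0$ can be chosen so that
$$H'>0\text{ near }0+,\qquad H'\ge0\text{ on }(0,y_0),\qquad H\ge0\text{ on }[y_0,c]. \tag{2.4}$$
For any $b\ge0$ we have $H'=P'+bA>0$ on $(0,d)$. So if $y_0\le d$, the choice $b=0$ works. If $y_0>d$, consider
$$R(y)=\frac{B(y)}{P(y)}=\int_0^\infty\Big(1-\frac{\mathbb I_{[t>d]}}{\phi(m)}\Big)\frac{\phi(c-y-t)}{\phi(c-y)}\,dt .$$
By the log-concavity of $\phi$ on $(0,m]$, $R$ is nonincreasing on $[d,c)$. Take $b=1/R(y_0)$. Then $H=P(1-bR)\ge0$ on $[y_0,c)$. On $[d,y_0]$, both terms of $H'=P'(1-bR)-bPR'$ are nonnegative. This proves (2.4).

Since $K'<0$ on $[0,y_0)$, formulas (2.2)–(2.4) give the contradiction
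$$0=\int_0^cH'K'=\int_0^{y_0}H'K'-\int_{y_0}^cHK''<0 .$$
This proves (a).

*Step 3: proof of (b).* The derivative $\tau'=\eta'-\eta''/(2\sqrt{\eta'})$ is positive near $0$. Suppose that it has a first zero $c<z_*$. Replacing $k(x)$ by $k(ax)$ replaces $\eta(x)$ by $a\eta(ax)$ and $\tau(x)$ by $a\tau(ax)$. We may therefore assume $\eta'(c)=1$, and then $\eta''(c)=2$.

Take $\theta=\tau(c)=\eta(c)-1$. From $\phi'/\phi=\theta-\eta$ and $\phi''/\phi=(\eta-\theta)^2-\eta'$ we find
$$P(0)=P'(0)=1,\qquad P''(0)=P'''(0)=0 .$$
Let $m<c$ solve $\eta(m)=\theta$, and put $d=c-m$. On $[m,c]$ we have $0\le\eta-\theta\le\sqrt{\eta'}$, because $\tau\le\theta$ there. Thus $P$ is concave on $[0,d]$, where $P'$ decreases from $1$ to $0$, and $P'<0$ on $(d,c)$.

Put
$$D(y)=P(y)-P'(y)=P(y)\big(\eta(c)-\eta(c-y)\big)\ge0 .$$
Then $D(0)=0$, $D'(0)=1$ and $\int_0^cD=1+\int_0^cP\ge1$. On $[0,d]$, concavity gives $P(y)\ge1+yP'(y)$, so
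$$D(y)\ge1+(y-1)P'(y)\ge\min(y,1),\qquad0\le y\le d. \tag{2.5}$$
The four identities (2.1) give
$$\int_0^cP'''K=0,\qquad\int_0^cDK=1,\qquad\int_0^c(D''+2D)K=0. \tag{2.6}$$
Integrating the first one by parts, we obtain
$$K'(d)=\int_0^d(1-P')K''-\int_d^cP'K''>0 .$$
The second one forces $K'(0)<0$, since otherwise $K\ge8$. Hence $K'(y_0)=0$ for some $y_0\in(0,d)$, and on $[0,c]$
$$K(y)=K(y_0)+\int_0^{y_0}(t-y)^+K''(t)\,dt+\int_{y_0}^c(y-t)^+K''(t)\,dt .$$

We integrate $W=D''+2D$ against each of these three kinds of function:
$$\int_0^cW=-1+2\int_0^cD\ge1,$$
$$\int_t^c(y-t)W(y)\,dy=D(t)+2\int_t^c(y-t)D(y)\,dy\ge0,$$
$$\int_0^t(t-y)W(y)\,dy=D(t)-t+2\int_0^t(t-y)D(y)\,dy .$$
The last quantity is nonnegative for $t\le d$, by (2.5). This is immediate if $t\le1$. If $t>1$, it is at least $1-t+2\int_0^1(t-y)y\,dy=1/3$. It follows that $\int_0^cWK\ge K(y_0)>0$, which contradicts (2.6). $\square$

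## 3. Shape of $e(u)$

We now allow negative jumps and remove the smoothness assumptions.

**Theorem 2.** *Every law in $\mathcal C$ has a density satisfying (S) and a unimodal hazard rate. Its mean excess function is U-shaped on $(-\infty,x_F)$.*

The proof rests on two lemmas. Call a positive function $U$ on an open interval *peaked* if, for every $r\ge0$, the function $U'-rU$ has exactly one zero there, is positive before it and is negative after it. Multiplication by $e^{-\omega x}$ with $\omega\ge0$ preserves this property.

**Lemma 1.** *Let $w$ be the density of a regular function $k_-$, let $\theta\ge0$, and put $v=w'-\theta w$. There is $a\in(0,\infty)$ such that $v>0$ on $(0,a)$ and $v<0$ on $(a,\infty)$. Moreover $v$ is integrable, and it is peaked on $(0,a)$.*

**Proof of Lemma 1.** Let $p\in C^2(\mathbb R)$ vanish on $(-\infty,0]$, be positive on $(0,a_0)$ with $a_0\le\infty$, and satisfy $xp=p*\kappa$, where $\kappa$ is smooth and $\kappa'<0$. Put $L=p'/p$, and assume that $L(0+)=\infty$ and that $L'<0$ near $0$. Let $(0,n)$ be the largest initial subinterval of $(0,a_0)$ on which $L>0>L'$. We claim that $L<0$ on $(n,a_0)$.

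Differentiation gives
$$xL(x)=\kappa(0)-1-J(x),\qquad J(x)=\int_0^x\frac{p(x-y)}{p(x)}|\kappa'(y)|\,dy .$$
Suppose $n<a_0$. Since $L$ decreases strictly on $(0,n]$, we have $J'(n)>0$, and so $nL'(n)=-L(n)-J'(n)<0$. Therefore $L(n)=0$, and $L<0$ just after $n$.

If $n'<a_0$ were the next zero of $L$, we would have $J(n')=J(n)$. But
$$\frac{p(n'-y)}{p(n')}>\frac{p(n-y)}{p(n)},\qquad 0<y<n',$$
by the argument that gave $A>0$ in (2.3). So $J(n')>J(n)$, and the claim follows.

Take first $p=w$, $\kappa=k_-$ and $a_0=\infty$. The conditions at $0$ follow from (1.1), and $n<\infty$ because $w$ is integrable. So $w$ is peaked on $(0,\infty)$. This gives the point $a$ and the integrability of $v$.

Next, $xw'=w'*k_--w$ and $w(x)=\int_0^xv(x-y)e^{\theta y}dy$. Hence $xv=v*\kappa$ with $\kappa(y)=k_-(y)-e^{\theta y}$, and $\kappa'<0$. By (1.1), $xv'/v$ and $-x^2(v'/v)'$ both tend to $k_-(0)-2>0$ at $0$. The claim thus applies to $p=v$ with $a_0=a$, and $n<a$ because $v(a)=0$. So $v$ is peaked on $(0,a)$. $\square$

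**Lemma 2.** *Let $g$ be as in Theorem 1 and $w$ as in Lemma 1. Put*
$$f(x)=\int_0^\infty g(x+y)w(y)\,dy,\qquad\zeta=-f'/f .$$
*If $\zeta(x)\ge0$ and $\zeta'(x)=0$, then $\zeta''(x)<0$.*

**Proof of Lemma 2.** Fix such an $x$ and apply Lemma 1 with $\theta=\zeta(x)$. Put $V(z)=v(z-x)$ and $c=x+a$, so that $V>0$ on $(x,c)$ and $V<0$ on $(c,\infty)$. The function $\psi=f'+\theta f=(\theta-\zeta)f$ satisfies
$$\psi(x)=\psi'(x)=0,\qquad\psi''(x)=-\zeta''(x)f(x),\qquad\psi^{(j)}(x)=-\int_x^\infty g^{(j)}V .$$
Thus $\int_x^\infty gV=\int_x^\infty g'V=0$, and we must prove $\int_x^\infty g''V<0$.

*Step 1: a common average.* The two vanishing integrals show that $c>0$, and that we may define $N>0$ and $s$ by
$$N=\int_{x^+}^cgV=\int_c^\infty g|V|,\qquad sN=\int_{x^+}^c\eta gV=\int_c^\infty\eta g|V| .$$
So $s$ is an average of $\eta$ to the left of $c$, and also an average of $\eta$ to the right of $c$. Using the first if $c\le z_*$ and the second otherwise, we get $s<\eta(c)$.

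We have $\eta>0$ on $[z_*,\infty)$, since otherwise $g$ would eventually increase. If $\eta(c)\le0$, it would follow that $\eta>\eta(c)$ on $(c,\infty)$, and so $s>\eta(c)$. Hence $\eta(c)>0$. Then $\eta>0$ on $[c,\infty)$, and
$$0<s<\eta(c).$$

*Step 2: choice of a tilt.* Define $\omega\in[0,s]$ and $\rho\ge0$ as follows.

- (i) If $c\ge z_*$, or if $c<z_*$ and $\tau(c)\ge s$, take $\omega=s$ and $\rho=0$.
- (ii) If $c<z_*$ and $0\le\tau(c)<s$, take $\omega=\tau(c)$ and $\rho=0$.
- (iii) If $c<z_*$ and $\tau(c)=-t<0$, take $\omega=0$ and $\rho=2t+t^2/\eta(c)$.

Put $G(z)=e^{\omega z}g(z)$, $U(z)=e^{-\omega z}V(z)$ and $Q=G'-\rho G$. On $(0,\infty)$,
$$Q=(\omega-\rho-\eta)G,\qquad Q'=\Lambda G,\qquad\Lambda=(\eta-\omega)(\eta-\omega+\rho)-\eta' .$$
We claim that:

- (A) $Q'>0$ on $(c,\infty)$, except possibly at $z_*$;
- (B) in cases (ii) and (iii), $Q'<0$ at every point of $(0,c)$ where $Q<0$.

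In cases (i) and (ii), $\Lambda=(\eta-\omega)^2-\eta'$. This is positive beyond $z_*$. It is also positive on $(c,z_*)$, where $\tau>\omega$ by Theorem 1(b). In case (ii), at a point of $(0,c)$ where $Q<0$, we have $\tau<\omega<\eta$ and hence $\Lambda<0$.

In case (iii),
$$\Lambda=\eta(\eta+\rho)-\eta'=\big[(\eta+t)^2-\eta'\big]+t^2\Big[\frac{\eta}{\eta(c)}-1\Big].$$
The first expression is positive beyond $z_*$, and negative at points of $(0,c)$ where $-\rho<\eta\le0$. By Theorem 1, both brackets are positive on $(c,z_*)$, and both are negative at points of $(0,c)$ where $\eta>0$. This proves (A) and (B).

The difference $Q'U-g''V$ is a linear combination of $gV$ and $g'V$. By (A), and since $U(x)=U(c)=0$,
$$\int_x^\infty g''V=\int_x^\infty Q'U<\int_x^cQ'U=-\int_x^cQU' .$$
It remains to show that $\int_x^cQU'\ge0$.

*Step 3: the integral over $(x,c)$.* The function $G$ is peaked on $(0,c)$, by Theorem 1(a) and the inequality $\omega<\eta(c)$. The function $U$ is peaked on $(x,c)$, by Lemma 1. Let $m$ and $n$ be their respective modes on these intervals. Note that
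$$\int_x^cGU'=-\int_x^cG'U=(s-\omega)N\ge0. \tag{3.1}$$
This forces $n>0$, so we may put $r=G'(n)/G(n)$.

If $r\ge\rho$, then $G'-rG$ and $U'$ both change sign from $+$ to $-$ at $n$. Therefore
$$\int_x^cQU'=\int_x^c(G'-rG)U'+(r-\rho)\int_x^cGU'\ge0 .$$

Suppose now that $r<\rho$, that is, $Q(n)<0$. In cases (ii) and (iii), $Q$ is nonnegative up to its unique zero in $(0,n)$, and by (B) it decreases from there to $c$. So $(Q-Q(n))U'\ge0$ on $(x,c)$. Since $\int_x^cU'=0$, we get $\int_x^cQU'\ge0$.

In case (i) we have $Q=G'$, so $m<n$. By (3.1), $\int_x^cG'U=0$, which forces $m>x$. Put $r_1=U'(m)/U(m)>0$. Then $G'$ and $U'-r_1U$ both change sign from $+$ to $-$ at $m$, and
$$\int_x^cQU'=\int_x^cG'(U'-r_1U)\ge0 .\qquad\square$$

**Proof of Theorem 2.** First let $f$ be as in Lemma 2. It is a positive, smooth, self-decomposable density, so it is unimodal [14] with some mode $m$. On $[m,\infty)$ we have $\zeta\ge0$. By Lemma 2, $\zeta$ has at most one critical point there, and such a point is a maximum. This gives (S). Lemma 3 of the Appendix then shows that the hazard rate is unimodal.

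By Subsection 7.1, any law in $\mathcal C$ is a weak limit of translates of such laws. Let $f_n$ be their densities, $m_n$ their modes, $x_n$ the points given by (S), and $u_n$ the turning points of their hazard rates. Along a subsequence, these three sequences converge in $[-\infty,\infty]$ to $m$, $x_*$ and $u_*$.

The limit $F$ is continuous, convex on $(-\infty,m)$ and concave on $(m,\infty)$. In particular $m$ is finite. Let $f$ be the right derivative of $F$. Derivatives of convergent convex functions converge wherever the limit is differentiable, so $f_n\to f$ outside a countable set.

The multiplicative inequalities defining log-concavity on $(m,x_*)$ and log-convexity on $(x_*,\infty)$ therefore pass to the limit. So does the monotonicity of the hazard rate on each side of $u_*$. Right-continuity removes the exceptional set. Hence (S) holds and $h$ is unimodal.

Finally, the unimodality of $h$ says that $\bar F$ is log-concave and then log-convex. If the second part is present, $h$ is bounded near $x_F$, and so $x_F=\infty$. Lemma 3, applied to $\bar F$, shows that $1/e=\bar F/\Pi$ is unimodal. $\square$

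## 4. Existence of the turn and sharpness

Since $e(u)\to\infty$ as $u\to-\infty$, the falling branch is always present. Two numbers decide whether there is a rising one. If $k_+$ is log-convex and not zero, put
$$\gamma=-\lim_{x\to\infty}\frac{\log k_+(x)}x,\qquad\ell=\lim_{x\to\infty}e^{\gamma x}k_+(x).$$
The slope of $\log k_+$ increases to $-\gamma$, so $e^{\gamma x}k_+(x)$ is nonincreasing and both limits exist in $[0,\infty)$. If $k_+=0$, put $\gamma=\infty$.

**Theorem 3.** *For a law in $\mathcal C$, $e(u)\to1/\gamma$ as $u\uparrow x_F$. The function $e$ is nonincreasing if and only if $k_+=0$ or $\ell\ge1$. In every other case, it falls to a minimum smaller than $1/\gamma$ and then rises to $1/\gamma\in(0,\infty]$.*

**Proof.** For $s>0$, put
$$M(s)=\mathbb Ee^{sX}=s^2\int_{\mathbb R}e^{su}\Pi(u)\,du .$$
By [10, Theorem 25.17], $M(s)$ is finite exactly when $\int_1^\infty e^{sx}k_+(x)\,dx/x$ is, and it is then given by the Lévy–Khintchine formula. So it is finite for $s<\gamma$ and infinite for $s>\gamma$.

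If $x_F<\infty$, then $\gamma=\infty$ and $e(u)\le x_F-u\to0$. Otherwise $1/e=-(\log\Pi)'$ has a limit by Theorem 2, and the integral formula for $M$ identifies this limit as $\gamma$. Being U-shaped, $e$ is nonincreasing exactly when $e\ge1/\gamma$ everywhere. This settles the case $k_+=0$.

If $\ell\ge1$, then $k_+(x)\ge e^{-\gamma x}$, and $\gamma>0$ because $k_+(\infty)=0$. So $X$ has the law of $X'+E$, where $E$ is exponential with rate $\gamma$ and independent of $X'$. Conditioning on $X'$ gives $\Pi\ge\bar F/\gamma$, that is, $e\ge1/\gamma$.

Conversely, suppose that $k_+\ne0$ and $e\ge1/\gamma$. Then $\gamma>0$ and $\Pi(u)\ge\Pi(0)e^{-\gamma u}$ for $u\ge0$. Hence $(\gamma-s)M(s)$ stays away from $0$ as $s\uparrow\gamma$. On the other hand,
$$(\log M)'(s)=O(1)+\int_1^\infty e^{sx}k_+(x)\,dx=\frac{\ell+o(1)}{\gamma-s},$$
so $M(s)=(\gamma-s)^{-\ell+o(1)}$. Therefore $\ell\ge1$. $\square$

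The next theorem shows that log-convexity is the exact condition for (S) to be stable under aggregation.

**Theorem 4.** *Let $(X_t)$ be a Lévy process such that $X_1$ is self-decomposable. The following are equivalent:*

*(a) $k_+$ is log-convex;*

*(b) $X_t+\Gamma$ has a density satisfying (S), for every $t>0$ and every independent gamma variable $\Gamma$.*

*Consequently, $\mathcal C$ is the largest class of self-decomposable laws satisfying (S) that contains the gamma laws and is closed under convolutions and convolution powers.*

The proof is given in Subsection 7.3.

**Remark.** The conclusion about $e$ also fails if log-convexity is replaced by convexity, or by monotonicity of any finite order $N\ge2$. Take the positive law without drift for which
$$k_+(x)=e^{-x}(1+\varepsilon\cos x),\qquad\varepsilon=2^{-N/2}.$$
Then $(-1)^jk_+^{(j)}\ge0$ for $j\le N$. For $\operatorname{Re}s<1$,
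$$M(s)=\frac1{1-s}\Big(\frac2{(1-s)^2+1}\Big)^{\varepsilon/2},$$
$$\int_0^\infty e^{su}\bar F(u)\big(e(u)-1\big)\,du=\frac{(1-s)(M(s)-1)-s\,\mathbb EX}{s^2}.$$
This transform is singular at $1\pm i$, so its abscissa of convergence is $1$. Yet it extends analytically across $s=1$. By Landau's theorem [13, Chapter II, §5], the transform of a function that is eventually of one sign is singular at its real abscissa of convergence. So $e(u)-1$ changes sign infinitely often.

## 5. Applications

### 5.1. Usual distributions

Completely monotone functions are log-convex. So $\mathcal C$ contains the stable laws and the generalized gamma convolutions, among them the gamma, Pareto and lognormal laws [1]. For example, every finite sum of independent lognormal variables has a unimodal hazard rate, and a mean excess function that falls and then rises to infinity.

The class goes well beyond complete monotonicity. If $Z$ is a Lévy process with $\mathbb E\log(1+|Z_1|)<\infty$, the stationary Ornstein–Uhlenbeck law of $\int_0^\infty e^{-t}dZ_t$ is self-decomposable, and $k_+(x)$ is the rate of the jumps of $Z$ larger than $x$ [10, Section 17]. Theorem 2 thus applies whenever the upward jumps have finite intensity and a size distribution with decreasing failure rate. The downward jumps may, for instance, be bounded, discrete or multimodal.

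### 5.2. Generalized hyperbolic models

For the *Gh* law with parameters $(\lambda,\alpha,\beta,\delta,\mu)$, including its Student and variance gamma limits, one has [2]
$$k_\pm(x)=e^{\pm\beta x}\left(\lambda^+e^{-\alpha x}+\int_0^\infty\frac{e^{-x\sqrt{2y+\alpha^2}}}{\pi^2y\,\big(J_{|\lambda|}^2+Y_{|\lambda|}^2\big)(\delta\sqrt{2y})}\,dy\right).$$
Here $J$ and $Y$ are the Bessel functions, and the integral is absent when $\delta=0$. Both $k_+$ and $k_-$ are log-convex, and we read off $\gamma=\alpha-\beta$ and $\ell=\lambda^+$. The functions $k_\pm$ add under convolution, so Theorems 2 and 3 give the following.

**Corollary.** *Let $X^{(1)},\dots,X^{(p)}$ be independent Gh Lévy processes. Let $S=\sum_ic_iX^{(i)}_{t_i}$, with $c_i\ne0$, $t_i>0$ and $\mathbb ES^+<\infty$. Put*
$$\gamma_i=\frac{\alpha_i-\beta_i\operatorname{sgn}c_i}{|c_i|},\qquad\gamma=\min_i\gamma_i .$$
*The mean excess function of $S$ is U-shaped and tends to $1/\gamma$. It is nonincreasing if and only if*
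$$\sum_{i:\,\gamma_i=\gamma}t_i\lambda_i^+\ge1 .$$

For a single asset held over a horizon $t$, this reads as follows.

| Law at horizon 1 | Limit of $e$ | A rising branch exists for |
|---|---|---|
| Student, $\nu>1$ | $\infty$ | all $t>0$ |
| Normal inverse Gaussian | $1/(\alpha-\beta)$ | all $t>0$ |
| Hyperbolic ($\lambda=1$) | $1/(\alpha-\beta)$ | $t<1$ |
| Any $\lambda>0$, including variance gamma | $1/(\alpha-\beta)$ | $t<1/\lambda$ |

So the two families retained in [9] keep their single turn at every horizon, even when the central limit theorem makes the bulk of the law nearly Gaussian.

### 5.3. Graphical test

Let $[a_n(u),b_n(u)]$ be any band that covers $e(u)$ simultaneously on an interval $I$ with probability at least $1-\varepsilon$. Reject the model if there are $u_1<u_2<u_3$ in $I$ such that
$$a_n(u_2)>\max\{b_n(u_1),b_n(u_3)\}.$$
By Theorem 2, this test has level at most $\varepsilon$ at every law of $\mathcal C$ for which the band is valid, and it requires no fitted parameter. One significant hump excludes all the models of the Corollary at once.

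## 6. Conclusion

For a self-decomposable law, log-convexity of $k_+$ is enough to make the mean excess function turn at most once. This condition is preserved under aggregation, and it is necessary for the underlying shape of the density to be preserved in the sense of Theorem 4. When positive jumps are present, the turn occurs exactly when $\ell<1$.

## 7. Appendix

### 7.1. Regular functions

Let $k$ be regular. Since $k\ge8e^{-bx}$, its density $g$ is the convolution of a gamma density of shape $8$ with a driftless infinitely divisible law on $[0,\infty)$, whose support contains $0$. This gives the smoothness and positivity stated in the Introduction. Differentiating the Laplace transform gives $xg=g*k$, and hence
$$xg^{(j+1)}=(k(0)-1-j)\,g^{(j)}+g^{(j)}*k' .$$
Near $0$ we have $|g*k'|\le C\,g*k=Cxg$, so $xg'/g\to k(0)-1$. For $j=1$ and then $j=2$, the preceding step shows that $g^{(j)}>0$ near $0$ and that
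$$|g^{(j)}*k'|\le Cg^{(j-1)}=O(xg^{(j)}).$$
So $xg^{(j+1)}/g^{(j)}\to k(0)-1-j$, which proves (1.1).

Now take a law in $\mathcal C$. For $n\ge8$, let $\varrho_n$ be a smooth probability density supported in $[1/n,2/n]$, and put
$$k^{(n)}_\pm(x)=\int k_\pm(x+y)\varrho_n(y)\,dy+\Big(n+\frac{n^2\sigma^2}2\Big)e^{-nx}+e^{-2nx}.$$
These functions are regular. Moreover $(\log k_+^{(n)})''>0$. Indeed, for a sum of smooth log-convex functions, this second derivative is at least the weighted variance of their logarithmic derivatives, and our two exponentials have different rates.

The integral term is at most $k_\pm$ and converges to $k_\pm$, so dominated convergence applies to it in the Lévy–Khintchine formula. On each side, the other two terms describe a sum of gamma variables which, once centered, converges in law to $N(0,\sigma^2/2)$. Hence, if $Y^{(n)}_\pm$ are independent and have the densities of $k_\pm^{(n)}$, suitable translates of $Y_+^{(n)}-Y_-^{(n)}$ converge to the given law.

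### 7.2. From a function to its tail integral

The following is a version of the rules of Glaser [3] and of Gupta and Akman [4].

**Lemma 3.** *Let $-\infty\le m\le x_*\le x_1\le\infty$, with $x_1=\infty$ if $x_*<x_1$. Let $p$ be positive and continuous on $(-\infty,x_1)$, with $\bar p(u)=\int_u^{x_1}p<\infty$. Suppose that $p$ is nondecreasing on $(-\infty,m)$, log-concave on $(m,x_*)$ and log-convex on $(x_*,x_1)$. Then $p/\bar p$ is unimodal.*

**Proof.** On the first interval, $p/\bar p$ is clearly nondecreasing. On the third, its reciprocal $\int_0^\infty p(u+y)/p(u)\,dy$ is nondecreasing. On the second, $p$ is a concave function of $\bar p$, because $dp/d\bar p=-p'/p$ is nondecreasing in $u$. Each set $\{p\ge\theta\bar p\}$ is therefore an interval there, so $p/\bar p$ is unimodal on $(m,x_*)$. Continuity joins the three pieces. $\square$

### 7.3. Proof of Theorem 4

Theorem 2 shows that (a) implies (b). Assume (b), and fix $b>0$ and $p,q\in\mathbb R$. For small $t>0$, let $f_t$ be the density of $X_t+\Gamma$, where $\Gamma$ has shape $1+pt$ and rate $b$.

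Write $\mathbb Ee^{i\xi X_t}=e^{t\Psi(\xi)}$. The distribution $f_t'+bf_t$ has Fourier transform $be^{t\Phi}$, where
$$\Phi(\xi)=\Psi(\xi)-p\log(1-i\xi/b).$$
As $t\downarrow0$, $(e^{t\Phi}-1)/t\to\Phi$ pointwise, under a polynomial bound. By the Lévy–Khintchine formula, the distribution with transform $\Phi$ equals $(k_+(x)+pe^{-bx})/x$ on $(0,\infty)$. Also, $f_t$ converges weakly to the exponential density with rate $b$, so its modes tend to $0$. Therefore, as distributions on $(0,\infty)$,
$$\frac{f_t'+(b+qt)f_t}{bt}\longrightarrow\frac{e^{-bx}}x\Big(e^{bx}k_+(x)+p+qx\Big). \tag{7.1}$$

Suppose that $e^{bx}k_+(x)$ is not convex. We can then choose $p$ and $q$ so that the right side of (7.1) has signs $-,+,-$ at three successive points. By right-continuity, it has these signs on three successive intervals. For small $t$, the left side takes the same signs on three fixed nonnegative test functions supported in those intervals.

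By (S), however, $e^{(b+qt)x}f_t(x)$ is nondecreasing, then nonincreasing, then nondecreasing beyond the mode of $f_t$. This excludes the pattern $-,+,-$. So $e^{bx}k_+(x)$ is convex for every $b>0$.

For $0<x<z$ and $y=(1-r)x+rz$ with $0<r<1$, we deduce
$$k_+(y)\le\inf_{b>0}\Big\{(1-r)e^{-b(y-x)}k_+(x)+re^{b(z-y)}k_+(z)\Big\}=k_+(x)^{1-r}k_+(z)^r,$$
where the equality uses $k_+(z)\le k_+(x)$. This is (a). $\square$
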